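# Inference for biased models: a latent quasi-instrumental variable approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the predictors removed from a linear regression have dense coefficients, the working model is biased. Lin, Zhu and Gai (2014) restored root-$n$ consistency and asymptotic normality with a quasi-instrumental variable, which under their conditions amounts to a known finite set of removed predictors. We show that this variable may also contain unknown principal components, belonging to any $r$ eigenvalues of an unknown covariance matrix. Neither sparsity nor an eigenvalue gap is needed, and the components may be too weak for principal component analysis to find. For spikes of strength at least $\mu$, the minimax rate is
$$\min\{1,\ n^{-1/2}(1+p/(n\mu^2))^{r}\},$$
so root-$n$ estimation is possible exactly when $\mu$ is at least of order $\sqrt{p/n}$. For $p=O(n)$ we also obtain root-$n$ consistency in approximate factor designs, with no condition on the strength of the factors. The main results are for normal designs. A version of the rate bound needs only moment conditions.

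*Running head.* Latent quasi-instruments.

## 1. Introduction

This paper concerns the coefficients that stay in a regression after most predictors have been set aside. We observe $n$ independent copies of centered variables satisfying the full model
$$Y=\theta^\top Z+\gamma^\top U+\varepsilon. \tag{1.1}$$
The vector $Z$ of kept predictors has fixed dimension $q$. The vector $U$ of removed predictors has dimension $p$, possibly larger than $n$, and $\gamma$ need not be sparse. The working model is
$$Y=\theta^\top Z+\eta,\qquad \eta=\gamma^\top U+\varepsilon. \tag{1.2}$$
It is biased whenever $E(\eta\mid Z)\ne0$.

Lin, Zhu and Gai (2014, Theorem 3.1) add a quasi-instrumental variable $V$ to (1.2) and obtain an asymptotically normal, root-$n$ consistent estimate of $\theta$. They assume a linearity condition on the design and an eigenvalue condition. Proposition 2.1 shows that the latter forces the linear regression of $Z$ on $U$ to involve only a known subvector $U^*$ of fixed dimension $d$.

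Later work relaxed this requirement in three directions. Zhu and Bradic (2018), Bradic, Fan and Zhu (2022), Shah and Bühlmann (2023) and Xiong et al. (2026) allow $U^*$ to be unknown but small. The rate of Bradic, Fan and Zhu is $n^{-1/2}+d\log p/n$. Gu et al. (2026) replace sparsity by the learnability of one nuisance regression. A second line allows inconsistent nuisance estimates but, for $p>n$, uses a known design covariance (Bellec and Zhang 2023; Celentano and Montanari 2024; Chen, Liu and Mukherjee 2024). A third uses factors that stand out in the sample spectrum (Bai and Ng 2006, 2023; Guo, Ćevid and Bühlmann 2022; see also Li and Sur 2023 for rotationally invariant designs).

Some structure is necessary. Suppose that $p/n$ tends to a constant above one and that only spectral bounds on the covariance are known. Lu (2026) proves that the minimax mean squared error is then $n^{-\alpha}$ for an explicit $\alpha<1$, sharpening phenomena found by Verzelen and Gassiat (2018) and Kong and Valiant (2018).

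Our purpose is root-$n$ inference when both regressions on $U$ are dense, the covariance is unknown, $p>n$, and no factor is visible in the sample spectrum. We let $V$ consist of $U^*$ and the population principal components belonging to at most $r$ unknown eigenvalues. These components are never estimated. Three features of the results deserve mention.

- First, root-$n$ normal inference holds once the relevant eigenvalues are at least a constant multiple of a noise level $\tau$, which is of order $\sqrt{p/n}$ in spiked designs. The constant may be arbitrarily small, and the eigenvalues may lie inside the bulk of the spectrum. Lin, Zhu and Gai's structure is the case with no latent component.
- Second, the threshold is sharp. Below it we determine the minimax rate up to constants, for every fixed $r$.
- Third, we claim optimality of the rate, not of the variance. Our structural condition neither contains nor is contained in sparsity with an unknown support, so the results complement the first line of work above.

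Several ingredients are borrowed. Regression on a few relevant eigenspaces is the model of Helland (1990); see also Cook, Helland and Su (2013). Moment estimates built from chains of observations appear in Kong and Valiant (2018), and Lu (2026) filters through resolvents. Fitting an annihilating polynomial is Prony's method. Related moment arguments were used for population spectra by Bai, Chen and Yao (2010) and for unseparated mixtures by Wu and Yang (2020). Negative ridge penalties were analyzed by Tsigler and Bartlett (2023), and studentizing by independent groups follows Ibragimov and Müller (2010). The lower bound combines moment matching, as in Verzelen and Gassiat (2018), with Gaussian bidiagonalization, as in Dumitriu and Edelman (2002).

Section 2 treats identifiability and introduces the latent variable. Section 3 gives the estimates, their asymptotic behavior and the lower bound. Section 4 adapts the construction to other designs. All proofs are in the Supplement.

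## 2. Identifiability and remodeling

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The model may change with $n$, and asymptotic statements hold along every sequence of models satisfying the stated conditions. The letters $c$ and $C$ denote positive constants depending only on quantities declared fixed.

### 2.1 Model identifiability

Let $U^*$ be a given $d$-dimensional subvector of $U$ with nonsingular covariance; $d=0$ is allowed. Write $\bar Y,\bar Z,\bar U$ for the residuals of the population linear regressions on $U^*$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\mathrm{Cov}(\bar U)$. Let $\xi=(\xi_k)$ be the corresponding principal components, scaled to have unit variance. Define a matrix $x$ and a vector $g$ by
$$\bar Z=x^\top\xi+D,\qquad \gamma^\top\bar U=g^\top\xi,\qquad \mathrm{Cov}(D,U)=0. \tag{2.1}$$
Put $\Sigma_D=\mathrm{Cov}(D)$, and let $x_k^\top$ be the $k$th row of $x$.

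Lin, Zhu and Gai standardize $(Z,U^*)$ to a vector $\tilde Z$. They take a matrix $Q_1$ whose columns form an orthonormal basis of the row space of $\mathrm{Cov}(U,\tilde Z)$, and denote its first $q$ rows by $Q_{11}$. Their Theorem 3.1 assumes that $1$ is not an eigenvalue of $Q_{11}^\top Q_{11}$.

**Proposition 2.1.** *If $1$ is not an eigenvalue of $Q_{11}^\top Q_{11}$, then $x=0$.*

Their condition therefore leaves no correlation between the kept and removed predictors once $U^*$ is accounted for.

### 2.2 Re-modeling

Fix an integer $r\ge1$. We replace $x=0$ by the following condition.

*C0.* The set $\mathcal L=\{\lambda_k:x_k\neq0\}$ has at most $r$ elements, each at least $\mu$.

The set $\mathcal L$ and its eigenspaces are unknown, and the eigenspaces may have any dimension. Define
$$V=\big(U^*,\ (\xi_k:\lambda_k\in\mathcal L)\big).$$
For a normal design with independent errors, $Z$ is a linear function of $V$ plus the vector $D$, which is independent of $(U,\varepsilon)$. Hence
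$$Y=\theta^\top Z+E(\eta\mid V)+e,\qquad E(e\mid Z,V)=0.$$
This model is unbiased, but $V$ cannot be observed, so we eliminate it through moments.

Let $T=\mathrm{diag}(t_k)$, where $t_k\in[0,2]$ depends only on $\lambda_k$. Set $w=(x,\ x\theta+g)$ and define the $q\times(q+1)$ matrices
$$\Gamma=\Sigma_D(I_q,\theta),\qquad M_0=\Gamma+x^\top w,\qquad M_j=x^\top T^jw\quad(j\ge1). \tag{2.2}$$
For a polynomial $P(t)=\sum c_jt^j$, write $M[P]=\sum c_jM_j$, and likewise for estimates of the $M_j$. Then
$$M[P]=P(0)\Gamma+x^\top P(T)w. \tag{2.3}$$
Under C0, some polynomial of degree $r$ removes the last term. The next lemma shows that fitting this polynomial is stable, even when its roots are not identifiable.

For $0<a\le1$, let $\mathcal P(a)$ be the set of monic polynomials of degree $r$ with all roots in $[a,2]$. Given estimates $\hat M_j$, define
$$\hat P\in\arg\min_{P\in\mathcal P(a)}\ \max_{1\le j\le r}\|\hat M[t^jP]\|. \tag{2.4}$$

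**Lemma 2.2.** *Suppose that $\|w\|\le C$, that $\|\hat M_j-M_j\|\le\Delta$ for $0\le j\le2r$, and that $\|P_0(T)x\|\le\Delta$ for some $P_0\in\mathcal P(a)$. Then*
$$\max_{0\le j\le r}\|x^\top T^j\hat P(T)w\|\le Ca^{-r}\Delta,\qquad \big\|\hat M[\hat P]/\hat P(0)-\Gamma\big\|\le Ca^{-2r}\Delta .$$

## 3. Estimation and asymptotic normality

### 3.1 Estimation

The procedure uses the bounds $r$ and $\mu$ in C0, and the bounds $K$ and $\tau$ in C2 and C3 below. Put
$$\rho=\min(1,\mu/\tau).$$
Fix an integer $L>q$ and a constant $A$ that is sufficiently large in terms of $r$ and $L$. An inverse that does not exist is replaced by zero.

*S1.* Multiply the data by $O^\top$, where the columns of $O$ are a uniformly random orthonormal basis of the orthogonal complement of the $d$ observed columns of $U^*$. Divide the $n-d$ resulting rows into blocks of size
$$m=\left\lfloor\frac{n-d}{1+(L+1)(4r+1)}\right\rfloor .$$
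Keep one auxiliary block. Form $L+1$ disjoint chains, each with blocks $(\mathbf Y_i,\mathbf Z_i,\mathbf U_i)$, $i=0,\dots,4r$.

*S2.* Put $W_{ii'}=\mathbf U_i\mathbf U_{i'}^\top/m$, and let $W_{\rm aux}$ be the corresponding matrix of the auxiliary block. Set $\ell=\lambda_{\min}(W_{\rm aux})-A\tau$. In each chain compute
$$H_i=W_{i,i-1}(W_{i-1,i-1}-\ell I)^{-1},\qquad \hat M_j=\frac1m(H_j\cdots H_1\mathbf Z_0)^\top(\mathbf Z_j,\mathbf Y_j) \tag{3.1}$$
for $1\le i\le4r$ and $0\le j\le4r$. The matrix $H_i$ fits a ridge regression on block $i-1$, with the possibly negative penalty $-\ell$, and predicts on block $i$.

*S3.* From the first chain, compute $\hat P$ by (2.4) with $a=\rho/(5A)$. Write $\hat M[\hat P]/\hat P(0)=(\hat\Gamma_Z,\hat\Gamma_Y)$, where $\hat\Gamma_Y$ is the last column, and set
$$\tilde\theta\in\arg\min_{|\vartheta|\le K}|\hat\Gamma_Y-\hat\Gamma_Z\vartheta|. \tag{3.2}$$
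For the other chains $l=1,\dots,L$, write $\hat M^{(l)}[\hat P^4]/\hat P(0)^4=(\hat\Gamma^{(l)}_Z,\hat\Gamma^{(l)}_Y)$ and set
$$\hat\theta_l=(\hat\Gamma_Z^{(l)})^{-1}\hat\Gamma_Y^{(l)},\qquad \hat\theta=\frac1L\sum_l\hat\theta_l,\qquad \hat S=\frac1{L-1}\sum_l(\hat\theta_l-\hat\theta)(\hat\theta_l-\hat\theta)^\top. \tag{3.3}$$

### 3.2 Asymptotic normality

Let $K\ge12$ be fixed. We use four further conditions.

*C1.* The vector $(Z,U)$ is normal and $d\le n/2$. The error is independent of $(Z,U)$, with variance $\sigma^2\ge1/K$ and $E\varepsilon^4\le K$.

*C2.* $\Sigma_D\succeq I/K$, $\mathrm{Cov}(\bar Z)\preceq KI$, $|\theta|\le K$ and $\mathrm{Var}(\gamma^\top\bar U)\le K$.

*C3.* Only $o(n)$ of the eigenvalues $\lambda_k$ exceed $\tau$, and $\sum_{\lambda_k\le\tau}\lambda_k^2\le n\tau^2$.

*C4.* $\mu\ge\tau/K$, and $n^{1/3}\min_{\lambda\in\mathcal L}v_\lambda\to\infty$, where $v_\lambda=\sum_{k:\lambda_k=\lambda}|x_k|^2$. An empty minimum is $+\infty$.

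Condition C3 puts no upper bound on the large eigenvalues. If all but $o(n)$ eigenvalues are bounded, it holds with $\tau\asymp1+\sqrt{p/n}$. In C4, $v_\lambda$ is the variance of $Z$ explained by a relevant eigenspace, and it may tend to zero.

**Theorem 3.1.** *Assume C0–C3.*

*(i) We have $|\tilde\theta-\theta|=O_p\big(\min\{1,n^{-1/2}\rho^{-2r}\}\big)$. In particular, $\tilde\theta$ is root-$n$ consistent whenever $\tau=O(\mu)$.*

*(ii) Suppose that C4 also holds. Then there are matrices $\Omega_n$, determined by the model and $(\ell,\hat P)$ and having eigenvalues in $[c,C]$, such that*
$$\sqrt n\,\Omega_n^{-1/2}(\hat\theta-\theta)\xrightarrow{D}N(0,I_q).$$
*Moreover,*
$$\frac{L(L-q)}{q(L-1)}(\hat\theta-\theta)^\top\hat S^{-1}(\hat\theta-\theta)\xrightarrow{D}F_{q,L-q},$$
*and the resulting confidence ellipsoids have diameter $O_p(n^{-1/2})$.*

**Remark 3.1.**

(1) If $x=0$, then C0, C3 and C4 hold with $\mu=\tau$ large enough, for any $p$ and any covariance. The theorem thus covers the normal designs of Lin, Zhu and Gai, and lets $d$ grow to $n/2$.

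(2) Suppose that $p/n\to\delta>1$ and that the spectrum lies in a fixed compact subset of $(0,\infty)$. Then $\tau$ and $\mu$ are constants. Condition C0 improves the error $n^{-\alpha/2}$ of Lu (2026) to $n^{-1/2}$, with no further restriction on the other eigenvalues, the eigenvectors or $\gamma$. Lu's lower bound shows that C0 cannot simply be dropped.

(3) Take $p=4n$ and $\mathrm{Cov}(U)=I+vv^\top$ with $|v|=1$, and let $\mathrm{Cov}(U,Z)$ be a fixed multiple of $v$. The leading sample eigenvector is asymptotically orthogonal to $v$ (Paul 2007). Both parts of the theorem nevertheless apply.

### 3.3 Optimality

Take $q=1$ and $d=0$. Let $\mathcal F(p,\mu,r)$ be the class of jointly normal models satisfying C1 and C2 in which
$$\mathrm{Cov}(U)=I_p+\Lambda\Lambda^\top,\qquad \Lambda\in\mathbb R^{p\times r},\qquad\Lambda^\top\Lambda\succeq\mu I_r,$$
and $\mathrm{Cov}(U,Z)$ lies in the column space of $\Lambda$. Put
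$$\psi_n=\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac p{n\mu^2}\Big)^r\Big\}.$$

**Theorem 3.2.** *Let $p\ge n$ and $\mu\ge1$. With $\tau=\sqrt{2p/n}$, we have $|\tilde\theta-\theta|=O_p(\psi_n)$ uniformly over $\mathcal F(p,\mu,r)$. Conversely, there are $c>0$ and $n_0$, depending only on $r$, such that for $n\ge n_0$,*
$$\inf_{\theta^\dagger}\ \sup_{\mathcal F(p,\mu,r)}P\big(|\theta^\dagger-\theta|\ge c\psi_n\big)\ge\frac14,$$
*where the infimum is over all estimates.*

Root-$n$ estimation over this class is therefore possible if and only if $p=O(n\mu^2)$. Consistent estimation is possible if and only if $p=o(\mu^2n^{1+1/(2r)})$.

## 4. Construction for other designs

### 4.1 Method 1: approximate factor designs

A preliminary transformation can supply the structure needed in Lemma 2.2. Take $d=0$ and consider the approximate factor model (see Fan, Liao and Mincheva 2013).

*C5.* $p\le Kn$ and $\mathrm{Cov}(U)=\Psi+\Lambda\Lambda^\top$, where $\Lambda$ is an arbitrary $p\times r_0$ matrix. The eigenvalues of $\Psi$ lie in $[1/K,K]$, and each row of $\Psi$ has at most $s\le n^{1/2-\kappa}$ nonzero entries. Here $r_0\ge1$ and $\kappa\in(0,1/2]$ are fixed.

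For a symmetric matrix $E$, let
$$\|E\|_*=\max_{\mathcal I\neq\emptyset}\|E_{\mathcal I\mathcal I}\|/\sqrt{\#\mathcal I}.$$
Let $\hat\Sigma$ be the sample second moment matrix of $U$ in the first half of the data. Choose $(\hat\Psi,\hat R)$ to minimize $\|\hat\Sigma-\Psi'-R'\|_*$ over matrices $\Psi'$ as in C5 and symmetric $R'$ of rank at most $2r_0$. Then compute (3.2) from the second half, with $U$ replaced by $\hat\Psi^{-1/2}U$ and with
$$r=5r_0+\lceil2/\kappa\rceil,\qquad\mu=K^{-2},\qquad\tau=\sqrt{8K}.$$

**Theorem 4.1.** *Under C1, C2 and C5, this estimate is root-$n$ consistent.*

Condition C0 is not assumed, so the regressions of both $Z$ and $Y$ on $U$ are unrestricted apart from C2. The factors may be strong, weak or mixed, and their loadings need not be incoherent. By Theorem 3.2 with $\mu=1$, the conclusion fails for every estimate if $p/n\to\infty$. We make no claim that $\hat\Psi$ can be computed efficiently.

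### 4.2 Method 2: few shared components

For root-$n$ consistency, it is enough that few eigenspaces carry the bias.

*C0′.* The sum $\sum_{k:\lambda_k=\lambda}x_kg_k$ vanishes except at $r$ or fewer values $\lambda$, each at least $\mu$.

This holds under C0. It also holds if $g$ has the structure in C0 and $x$ is arbitrary. Using one chain, let $(\check\theta,\check P)$ minimize
$$\max_{0\le j\le3r}\big|\hat M[t^jP](-\vartheta^\top,1)^\top\big|$$
over $|\vartheta|\le K$ and $P\in\mathcal P(\rho/(5A))$.

**Theorem 4.2.** *Under C0′ and C1–C3, $|\check\theta-\theta|=O_p(n^{-1/2}\rho^{-4r})$.*

### 4.3 Method 3: designs without the linearity condition

Form the blocks from the original rows. Within each block, replace the data by their least squares residuals on $U^*$. Then use $H_i=W_{i,i-1}/\tau$ in (3.1).

**Theorem 4.3.** *Assume C0, C2 and C3, with $\lambda_1\le\tau$ and $d$ fixed. Suppose that $\varepsilon$ is uncorrelated with $(Z,U)$, and that $E\zeta^8\le K(E\zeta^2)^4$ for every linear combination $\zeta$ of $(Y,Z,U)$. Then the modified $\tilde\theta$ satisfies the conclusion of Theorem 3.1(i).*

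No ellipticity, linearity of conditional means or homoscedasticity is required here.

## Supplement: proofs

### Proof of Proposition 2.1

Let $Q_{12}$ consist of the last $d$ rows of $Q_1$. The matrix $Q_{12}^\top Q_{12}=I-Q_{11}^\top Q_{11}$ is nonsingular, so $Q_1$ has at most $d$ columns. On the other hand, row and column operations give
$$\mathrm{rank}\,\mathrm{Cov}(U,\tilde Z)=d+\mathrm{rank}\,\mathrm{Cov}(\bar U,\bar Z).$$
Hence $\mathrm{Cov}(\bar U,\bar Z)=0$. ∎

### Proof of Lemma 2.2

Write $\nu[Q]=x^\top Q(T)w$. Polynomials in $\mathcal P(a)$ have bounded coefficients. Also, $\|\nu[QP_0]\|\le C\Delta$ for every $Q$ of degree at most $r$ with bounded coefficients.

By (2.3), the criterion in (2.4) is at most $C\Delta$ at $P_0$, and hence at $\hat P$. It follows that $\|\nu[t^j\hat P]\|\le C\Delta$ for $1\le j\le r$. Writing $P_0=\sum c_jt^j$, we have
$$c_0\,\nu[\hat P]=\nu[P_0\hat P]-\sum_{j=1}^rc_j\,\nu[t^j\hat P],\qquad |c_0|\ge a^r .$$
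This proves the first bound. The second follows from (2.3) and $|\hat P(0)|\ge a^r$. ∎

### The moment estimates

Given the observed $U^*$ and the basis $O$, the rotated design has independent rows distributed as $(\bar Z,\bar U)$. It is independent of the rotated errors.

**Lemma A1.** *Assume C1–C3 and normal errors. With probability tending to one, $\ell$ takes a value for which the following holds conditionally on $\ell$. There are a nonrandom matrix $T=\mathrm{diag}(t_k)$ and functions $M_j^\sharp$ of a chain, equal to $\hat M_j$ with probability at least $1-Ce^{-cm}$, with these properties.*

*(a) The value $t_k$ depends only on $\lambda_k$, and*
$$\frac{\min(1,\lambda_k/\tau)}{5A}\le t_k\le2,\qquad |t_k-t_{k'}|\le|\log(\lambda_k/\lambda_{k'})|+Cm^{-1/2}.$$

*(b) $EM_j^\sharp=M_j$, with $M_j$ as in (2.2).*

*(c) Every entry $f$ of $M_j^\sharp$ is a smooth function of independent standard normal variables, with $E|\nabla f|^4\le Cm^{-2}$ and $E\|\nabla^2f\|^4\le Cm^{-4}$.*

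*Proof.* Rescale $U$ so that $\tau=1$. Work in the eigenbasis, discard null directions, and put $\Sigma=\mathrm{diag}(\lambda_k)$. Then $\mathbf U_i/\sqrt m=X_i\Sigma^{1/2}$, where $X_i$ has independent $N(0,1/m)$ entries.

Subscripts $+$ and $-$ select the coordinates with $\lambda_k>1$ and $\lambda_k\le1$, respectively. We list the latter first. Put
$$\bar\lambda=\mathrm{tr}\,\Sigma_-/m,\qquad E_{ii'}=X_{i-}\Sigma_-X_{i'-}^\top-1\{i=i'\}\bar\lambda I.$$

*Step 1: norm bounds.* Stack the blocks. At a fixed unit vector, the quadratic form of the matrix $(E_{ii'})$ has the law of $m^{-1}\sum_{\lambda_k\le1}\lambda_k(\zeta_k^2-1)$, with independent standard normal $\zeta_k$. Bernstein's inequality, C3, the relation $m\asymp n$ and a net of the sphere give
$$P(\|E_{ii'}\|>y)\le2e^{Cm-cmy},\qquad y\ge1 .$$
The same argument with $\Sigma_-^2$ in place of $\Sigma_-$ bounds $\|X_{i-}\Sigma_-\|^2$.

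The matrix $X_{i+}$ has $o(m)$ columns. Its singular values therefore lie in $[1/2,2]$ except with probability $Ce^{-cm}$. Define
$$\Theta=1+\max_{i,i'}\big\{\|E_{ii'}\|,\ \|X_{i-}\Sigma_-\|,\ \|X_{i+}\|,\ \|(\mathbf Z_i,\mathbf Y_i)\|/\sqrt m\big\}.$$
Every moment of $\Theta$ is bounded.

Take $A\ge12$ so large that $\|E_{ii}\|\le A/3$ except with probability $Ce^{-cm}$. Let $\mathcal E_i$ be the event that this bound and the singular value bound both hold.

We have $W_{ii}=\bar\lambda I+E_{ii}+X_{i+}\Sigma_+X_{i+}^\top$, and the last term is positive semidefinite of rank less than $m$. Applying this to the auxiliary block gives $\bar\lambda-\ell\in[2A/3,4A/3]$ with probability tending to one. Fix such a value of $\ell$. On $\mathcal E_i$, the matrix $F_i=E_{ii}+(\bar\lambda-\ell)I$ has spectrum in $[A/3,2A]$.

*Step 2: a smooth version.* Put
$$\mathcal M_i=\begin{pmatrix}F_i&X_{i+}\\X_{i+}^\top&-\Sigma_+^{-1}\end{pmatrix}.$$
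On $\mathcal E_i$, the Schur complement $-\Sigma_+^{-1}-X_{i+}^\top F_i^{-1}X_{i+}$ is at most $-I/(8A)$. Thus $\|\mathcal M_i\|$ and $\|\mathcal M_i^{-1}\|$ are at most a constant $C_1$, however large $\Sigma_+$ is.

Choose a smooth, compactly supported function $\phi$ with $\phi(t)=1/t$ for $1/C_1\le|t|\le C_1$. Define
$$R_i=\begin{pmatrix}\Sigma_-X_{i-}^\top&0\\0&I\end{pmatrix}\phi(\mathcal M_i)\begin{pmatrix}I_m\\0\end{pmatrix}.$$
Solving the block system shows that $R_i=\Sigma X_i^\top(W_{ii}-\ell I)^{-1}$ on $\mathcal E_i$. Define $M_j^\sharp$ by (3.1), with $H_{i+1}$ replaced by
$$X_{i+1}R_i=(E_{i+1,i},\ X_{i+1,+})\,\phi(\mathcal M_i)\begin{pmatrix}I_m\\0\end{pmatrix}. \tag{A.1}$$
Then $M_j^\sharp=\hat M_j$ on $\bigcap_i\mathcal E_i$.

*Step 3: derivatives.* Regard each factor as a function of the underlying standard normal variables divided by $\sqrt m$. The factors $X_{i+}$ and $(\mathbf Z_i,\mathbf Y_i)/\sqrt m$ are bounded linear maps. In a unit direction, $E_{ii'}$ has first derivative of norm at most $2\Theta$ and second derivative of norm at most $2$.

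Write $\phi(\mathcal M)=\int\hat\phi(z)e^{\mathrm iz\mathcal M}dz$. Duhamel's formula shows that the first two derivatives of this function of a symmetric matrix $\mathcal M$ are bounded in operator norm. By (A.1) and the product rule, in the original variables,
$$|\nabla f|\le C\Theta^Cm^{-1/2},\qquad\|\nabla^2f\|\le C\Theta^Cm^{-1}.$$
This proves (c).

*Step 4: means.* Set $T=E(R_iX_i)$. Let $O'$ be an orthogonal matrix commuting with $\Sigma$. Replacing $X_i$ by $X_iO'$ preserves its law and changes $R_i$ to $O'^\top R_i$. Thus $T$ commutes with every such $O'$, so it is diagonal and constant on each eigenspace.

Next, $E(\mathbf Z_0/\sqrt m\mid X_0)=X_0x$ and $E\{X_j^\top(\mathbf Z_j,\mathbf Y_j)/\sqrt m\}=w$. Independence of the blocks now gives (b).

*Step 5: the values $t_k$.* Drop the block index, and let $\alpha=m^{-1}\mathrm{tr}(W-\ell I)^{-1}$. On $\mathcal E$, at least half the eigenvalues of $W-\ell I$ are at most $2A$, so $\alpha\ge1/(4A)$.

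Let $z_k$ be column $k$ of $X$, and put $W^{(k)}=W-\lambda_kz_kz_k^\top$. The event $\mathcal E^{(k)}=\{W^{(k)}-\ell I\succeq I\}$ is independent of $z_k$ and contains $\mathcal E\cap\{|z_k|^2\le2\}$. On $\mathcal E\cap\mathcal E^{(k)}$, the Sherman–Morrison formula gives
$$(RX)_{kk}=\frac{\lambda_k\alpha_k}{1+\lambda_k\alpha_k},\qquad \alpha_k=z_k^\top(W^{(k)}-\ell I)^{-1}z_k .$$
On $\mathcal E^{(k)}$, the variance of $\alpha_k$ given the other columns is at most $2/m$. Its conditional mean differs from $\alpha$ by at most $1/m$.

By its definition, $(RX)_{kk}$ has $L^2$ norm at most $C\min(1,\lambda_k)$, which controls the exceptional event. Consequently
$$t_k=E\Big[\frac{\lambda_k\alpha}{1+\lambda_k\alpha}1_{\mathcal E}\Big]+O\big(\min(1,\lambda_k)m^{-1/2}\big).$$
This implies (a) for large $m$. ∎

By the Gaussian Poincaré inequality, Lemma A1 gives
$$\max_{0\le j\le4r}\|\hat M_j-M_j\|=O_p(n^{-1/2}). \tag{A.2}$$

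We next remove the assumption of normal errors. Because $O$ is uniformly random, the block error vectors $\boldsymbol\varepsilon_i$ have independent uniform directions, independent of their lengths. Multiplying these directions by independent $\chi_m$ variables gives independent standard normal vectors $\mathbf n_i$, and we may write $\boldsymbol\varepsilon_i=\varsigma_i\sigma\mathbf n_i$. Each $\mathbf n_i$ is independent of the design and of the actual data in the other blocks.

The quadratic form $|\boldsymbol\varepsilon_i|^2$ has mean $m\sigma^2$ and variance $O(m)$, so $\varsigma_i\to1$ in probability. The errors enter $\hat M_j$ only through
$$m^{-1}(H_j\cdots H_1\mathbf Z_0)^\top\boldsymbol\varepsilon_j=\varsigma_jO_p(m^{-1/2}).$$
Replacing them by normal errors therefore changes $\hat M_j$ by $o_p(n^{-1/2})$. In particular, (A.2) holds under C1–C3.

### Proof of Theorem 3.1

(i) By C0 and Lemma A1(a), some $P_0\in\mathcal P(\rho/(5A))$ satisfies $P_0(T)x=0$. Lemma 2.2 and (A.2) give
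$$\|(\hat\Gamma_Z,\hat\Gamma_Y)-\Gamma\|=O_p(n^{-1/2}\rho^{-2r}).$$
Comparing the criterion in (3.2) at $\tilde\theta$ and at $\theta$ bounds $|\Sigma_D(\tilde\theta-\theta)|$ by a constant multiple of this error. Since $\Sigma_D\succeq I/K$ and $|\tilde\theta-\theta|\le2K$, part (i) follows.

(ii) Now $\rho\ge1/K$. The first bound of Lemma 2.2 gives $x^\top\hat P(T)^2w=O_p(n^{-1/2})$. Let $t(\lambda)$ be the value of $t_k$ on the eigenspace of $\lambda$. Taking the trace of the first $q$ columns yields
$$\sum_{\lambda\in\mathcal L}v_\lambda\hat P(t(\lambda))^2=O_p(n^{-1/2}).$$
All the terms are nonnegative. By C4,
$$\|x^\top\hat P(T)^4w\|\le C\sum_{\lambda\in\mathcal L}v_\lambda^{1/2}\hat P(t(\lambda))^4=O_p\Big(n^{-1}\sum_{\lambda\in\mathcal L}v_\lambda^{-3/2}\Big)=o_p(n^{-1/2}). \tag{A.3}$$

Condition on $(\ell,\hat P)$ and put $Q=\hat P^4/\hat P(0)^4$. This polynomial has bounded coefficients and $Q(0)=1$. In each remaining chain, use the normal errors $\sigma\mathbf n_i$ and define
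$$f_l=M^{\sharp(l)}[Q](-\theta^\top,1)^\top .$$
These vectors are conditionally independent and identically distributed. By (2.3) and (A.3), their conditional mean is $o_p(n^{-1/2})$.

Write their conditional covariance as $\Xi/m$. The Poincaré inequality gives $\Xi\preceq CI$. The vector $\mathbf n_0$ enters $f_l$ only through $\sigma\mathbf Z_0^\top\mathbf n_0/m$, so
$$\Xi\succeq\sigma^2\mathrm{Cov}(\bar Z)\succeq cI.$$

We use Theorem 2.2 of Chatterjee (2009). For a twice continuously differentiable function $f$ of a standard normal vector, with finite fourth moment, it states that
$$d_{\rm TV}\big(f,N(Ef,\mathrm{Var}f)\big)\le\frac{2\sqrt5\,(E|\nabla f|^4)^{1/4}(E\|\nabla^2f\|^4)^{1/4}}{\mathrm{Var}f}.$$
By Lemma A1(c), the bound is $O(m^{-1/2})$ for $v^\top f_l$, uniformly over unit vectors $v$ and the conditioning values. Hence the vectors $\sqrt m\,\Xi^{-1/2}f_l$ converge jointly to independent standard normal vectors.

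Finally, (A.2) and (A.3) give $\hat\Gamma_Z^{(l)}-\Sigma_D\to0$ in probability, so
$$\hat\theta_l-\theta=\Sigma_D^{-1}f_l+o_p(n^{-1/2}).$$
Take $\Omega_n=\{n/(Lm)\}\Sigma_D^{-1}\Xi\Sigma_D^{-1}$, and $\Omega_n=I$ for the exceptional values of $\ell$. The $F$ limit follows from the affine invariance and the normal-theory distribution of Hotelling's statistic. Also, $\|\hat S\|=O_p(1/n)$. ∎

### Proof of Theorem 3.2

Condition C0 holds, and C3 holds with $\tau=\sqrt{2p/n}$ for $n\ge2r$. Theorem 3.1(i) therefore gives the upper bound.

For the lower bound put $\varrho=\mu\sqrt{n/p}$. Let $\varrho_0,c_1\in(0,1)$ be small constants, to be chosen in terms of $r$.

If $\varrho\ge\varrho_0$, then $\psi_n\le Cn^{-1/2}$. Take $Z$ and $\varepsilon$ standard normal and independent of $U$, with $\gamma=0$ and $\theta\in\{0,1/(2\sqrt n)\}$. The Kullback–Leibler divergence is $1/8$, and the two-point bound suffices.

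From now on, let $\varrho<\varrho_0$ and
$$\epsilon=\min(1,c_1n^{-1/2}\varrho^{-2r}).$$
In Steps 1–5 the constants $c,C$ depend only on $r$.

*Step 1: two hypotheses.* Let $G=(G_0,\dots,G_r)^\top$, $G'$ and $e\in\mathbb R^p$ be independent and standard normal. Define an $(r+1)\times r$ bidiagonal matrix $B$ by
$$(B^\top G)_1=\sqrt\mu(\sqrt\epsilon\,G_0+a_1G_1),\qquad(B^\top G)_j=\sqrt\mu(G_{j-1}+a_jG_j)\quad(j\ge2).$$
Here $a_j=2$ for $j<r$, and the two hypotheses are $a_r=2$ and $a_r=3$.

Draw a uniformly random $p\times r$ matrix $\Lambda_0$ with orthonormal columns, common to all observations. Set
$$U=\Lambda_0B^\top G+e,\qquad Z=G_0+G',\qquad Y=G_0-G' .$$
The last $r$ rows of $B/\sqrt\mu$ have smallest singular value at least one. Thus $B^\top B\succeq\mu(I+\epsilon e_1e_1^\top)$, where $e_j$ denotes a coordinate vector.

Put $\mathcal C=(I+B^\top B)/\mu$ and $v=\mathrm{Var}(G_0\mid U)$. Normal conditioning gives
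$$1-v=\epsilon(\mathcal C^{-1})_{11}\le\tfrac12,\qquad\theta=\frac{v-1}{v+1},\qquad\Sigma_D=1+v,\qquad\sigma^2=\frac{4v}{1+v}.$$
Also $\mathrm{Var}(\gamma^\top U)\le\mathrm{Var}(Y-\theta Z)\le4$. All these models therefore belong to $\mathcal F(p,\mu,r)$.

The two versions $\mathcal C,\mathcal C'$ are bounded tridiagonal matrices with off-diagonal entries $2$, and $\mathcal C'-\mathcal C=5e_re_r^\top$. Hence
$$(\mathcal C^{-1}-\mathcal C'^{-1})_{11}=\frac{5\cdot4^{r-1}}{\det\mathcal C\,\det\mathcal C'}\ge c .$$
The two values of $\theta$ differ by at least $c\epsilon$. It remains to show that the two mixture laws are within $1/2$ in total variation.

*Step 2: bidiagonalization.* The observations of $G'$ are independent of the rest and uninformative. What remains is $(\mathbf G_0,\mathbf U)$, where
$$\mathbf U=\mathbf S+\mathbf E,\qquad\mathbf S=\mathbf GB\Lambda_0^\top,$$
and $\mathbf E$ is a standard normal matrix.

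On $\mathbb R^n\oplus\mathbb R^p$, let
$$\mathcal U=\begin{pmatrix}0&\mathbf U\\\mathbf U^\top&0\end{pmatrix},$$
and define $\mathcal S$ from $\mathbf S$ in the same way. Start with $u_1=(\mathbf G_0/|\mathbf G_0|,0)$. For $j\le2n-1$, define $b_j>0$ and a unit vector $u_{j+1}$ by
$$b_ju_{j+1}=\pi_j\mathcal Uu_j,$$
where $\pi_j$ projects onto the orthogonal complement of $u_1,\dots,u_j$. The vectors $u_j$ alternate between $\mathbb R^n$ and $\mathbb R^p$. In the bases they provide, $\mathbf U$ is bidiagonal with entries $b_j$.

Both mixtures are invariant under $(\mathbf G_0,\mathbf U)\mapsto(O_1\mathbf G_0,O_1\mathbf UO_2)$ for orthogonal $O_1,O_2$. The data can therefore be regenerated from $(|\mathbf G_0|,b_1,b_2,\dots)$ by independent Haar rotations. It suffices to compare the laws of this sequence.

Condition on $\mathbf G$, $\Lambda_0$ and the first $j-1$ steps. Each step has exposed one row or column of the noise, so the unexposed part is still standard normal. Thus
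$$b_ju_{j+1}=\pi_j\mathcal Su_j+\zeta_j,$$
where $\zeta_j$ is standard normal in a space of dimension $k_j$ that contains $\pi_j\mathcal Su_j$. The dimensions are $k_{2i-1}=p-i+1$ and $k_{2i}=n-i$. Conditionally, $b_j^2$ has the noncentral law $\chi^2_{k_j}(\nu_j)$, with $\nu_j=|\pi_j\mathcal Su_j|^2$.

*Step 3: a common reference law.* Write $\mathbf G=\mathbf QR$ by Gram–Schmidt. Interleave the columns of $\mathbf Q$ and $\Lambda_0$, embedded in $\mathbb R^n\oplus\mathbb R^p$, to form a matrix $\Phi$ with $2r+1$ orthonormal columns. Then $\mathcal S=\Phi J\Phi^\top$, where $J$ is built from $RB$.

Put $h=\sqrt{n\mu}$. Replacing $R$ by $\sqrt nI$ changes $J$ to a tridiagonal matrix $\bar J$ with zero diagonal and off-diagonal entries
$$h(\sqrt\epsilon,a_1,1,a_2,\dots,1,a_r).$$
Let $y_j=\Phi^\top u_j$ and $N_j=\Phi^\top\pi_j\Phi=I-\sum_{i\le j}y_iy_i^\top$. Then $\|N_j\|\le1$, $y_1=e_1$, and
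$$y_{j+1}=\frac{N_jJy_j+\Phi^\top\zeta_j}{b_j},\qquad\nu_j=y_j^\top JN_jJy_j. \tag{A.4}$$

Define $\bar y_j$ and $\bar N_j=I-\sum_{i\le j}\bar y_i\bar y_i^\top$ by the same recursion and the same $b_j$, using $\bar J$ and omitting $\zeta_j$. Put
$$\bar\nu_j=(\bar y_j^\top\bar J\bar N_j\bar J\bar y_j)_+\quad(j<2r),\qquad\bar\nu_j=0\quad(j\ge2r).$$
By induction, $\bar y_j$ is supported on its first $j$ coordinates. Hence $\bar\nu_j$ depends only on $b_1,\dots,b_{j-1}$ and the first $j$ off-diagonal entries of $\bar J$. Since $a_r$ occurs only in entry $2r$, none of the functions $\bar\nu_j$ depends on the hypothesis.

Let $\mathbb Q$ be the law under which $|\mathbf G_0|^2\sim\chi^2_n$ and $b_j^2$ is $\chi^2_{k_j}(\bar\nu_j)$ given the past. We compare each hypothesis with $\mathbb Q$.

*Step 4: the first $2r$ coefficients.* Bartlett's decomposition gives $\|R-\sqrt nI\|=O_p(1)$, and $E|\Phi^\top\zeta_j|^2\le2r+1$. For large $n$, there is therefore an event $\mathcal G$ of probability at least $1-1/\{8(2r+1)\}$ on which
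$$\|J-\bar J\|\le Ch/\sqrt n,\qquad|\Phi^\top\zeta_j|\le C,\qquad b_j^2\ge k_j/2\quad(j\le2r).$$

Set $\omega_j=1$ for odd $j$ and $\omega_j=h/\sqrt p\le1$ for even $j$. Since $h^2=\varrho\sqrt{np}$ and $\mu\ge1$, we have for $j\le2r$
$$\frac{h\omega_j}{\sqrt{k_j}}\le\begin{cases}C\omega_{j+1},&j\text{ odd},\\C\varrho\,\omega_{j+1},&j\text{ even},\end{cases}\qquad\frac1{\sqrt{k_j}}\le\frac{C\omega_{j+1}}{\sqrt n}. \tag{A.5}$$

On $\mathcal G$, induction gives $|y_j|\le C\omega_j$ and $|y_j-\bar y_j|\le C\omega_j/\sqrt n$. Indeed, these bounds up to index $j$ imply $\|N_j-\bar N_j\|\le C/\sqrt n$, and hence
$$|N_jJy_j-\bar N_j\bar J\bar y_j|\le Ch\omega_j/\sqrt n.$$
Equations (A.4) and (A.5) then give the bounds at index $j+1$. It follows that
$$|\nu_j-\bar\nu_j|\le Ch^2\omega_j^2/\sqrt n\le C\varrho\sqrt{k_j}\qquad(j<2r). \tag{A.6}$$

We also have $|Jy_1|\le Ch(\sqrt\epsilon+n^{-1/2})$. A second induction, for $1\le i\le r$, gives
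$$|y_{2i}|\le C\omega_2(\varrho^{i-1}\sqrt\epsilon+n^{-1/2}),\qquad|y_{2i+1}|\le C(\varrho^i\sqrt\epsilon+n^{-1/2}).$$
By the choice of $\epsilon$,
$$\nu_{2r}\le C(c_1\sqrt n+1),\qquad|\mathcal Su_{2r+1}|^2\le C\varrho\sqrt p. \tag{A.7}$$

To convert these estimates to total variation, we use
$$d_{\rm TV}\big(\chi_k^2(\nu),\chi_k^2(\nu')\big)\le|\nu-\nu'|/\sqrt k. \tag{A.8}$$
To verify this, note that the density ratio of $\chi^2_{k+2}$ to $\chi_k^2$ at $z$ is $z/k$, so their distance is at most $(2k)^{-1/2}$. Represent the noncentral laws as Poisson mixtures, and couple the Poisson indices monotonically. Their expected difference is $|\nu-\nu'|/2$, which proves (A.8).

*Step 5: the remaining coefficients.* After $2r$ steps, the unexposed matrix has size $(n-r)\times(p-r)$. It equals standard normal noise plus a matrix $\mathbf S'$ of rank at most $r$. On $\mathcal G$, we have $\|\mathbf S'\|\le Ch$. By (A.7), the vector $z=\mathbf S'^\top u_{2r+1}$ satisfies $|z|^2\le C\varrho\sqrt p$.

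The conditional law of the remaining coefficients is unchanged if $\mathbf S'$ is replaced by $O_1\mathbf S'O_2$. Here $O_2$ is Haar distributed, and $O_1$ is Haar distributed among the orthogonal matrices fixing $u_{2r+1}$. The chi-squared divergence of this randomized matrix from pure noise satisfies
$$1+\chi^2=E\exp\{\mathrm{tr}(\mathbf S'^\top O_1\mathbf S'O_2)\}\le E\exp\{C\|\mathbf S'^\top O_1\mathbf S'\|_F^2/p\}.$$
For the inequality, realize $O_2$ as the polar factor of a square standard normal matrix. The conditional mean of that matrix given $O_2$ is $c_pO_2$ with $c_p\ge c\sqrt p$. Jensen's inequality then applies.

Split $\mathbf S'$ into its row along $u_{2r+1}$ and the rest. Since $h^4/p=n\varrho^2$, the last exponent is bounded in distribution by
$$C|z|^4/p+Cn\varrho^2\sum_{i,j\le r}O_{ij}^2,$$
where $O$ is a Haar matrix of order $n-r-1$. The even moments of $\sqrt{n-r-1}\,O_{11}$ are at most those of a standard normal variable. Hölder's inequality therefore gives $\chi^2\le C\varrho^2$ when $\varrho_0$ is small. The remaining coefficients are thus within $C\varrho$ in total variation of their law under $\mathbb Q$.

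*Step 6: conclusion.* The total variation distance between two laws of a sequence is at most the sum of the expected distances between their successive conditional laws. By convexity, we may condition also on $\mathbf G$, $\Lambda_0$ and the exposed noise. Treat the coefficients after $b_{2r}$ as one term. By (A.6)–(A.8) and Step 5, each hypothesis is within
$$\tfrac18+C(\varrho_0+c_1+n^{-1/2})$$
of $\mathbb Q$. Choose $\varrho_0$ and $c_1$ small and $n_0$ large, so that this is at most $1/4$. Le Cam's two-point inequality completes the proof, since $\epsilon\asymp\psi_n$. ∎

### Proof of Theorem 4.1

Represent $U=\Lambda F+e$ with independent $F\sim N(0,I_{r_0})$ and $e\sim N(0,\Psi)$. Let $\hat\Psi_e$ be the sample second moment matrix of $e$. Then $\hat\Sigma-\hat\Psi_e$ has rank at most $2r_0$.

With probability tending to one,
$$\|\hat\Psi_e-\Psi\|_*\le\delta:=C\sqrt{\log n/n}.$$
For $\#\mathcal I\le n/\log n$, this follows from Bernstein's inequality, a net and a union bound. For larger sets it follows from the bound $\|\hat\Psi_e-\Psi\|\le C$, which holds with probability tending to one because $p\le Kn$.

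On this event, $\Delta_\Psi=\hat\Psi-\Psi$ equals $R+E$, where $R$ is symmetric of rank at most $k=4r_0$ and $\|E\|_*\le2\delta$. Each row and column of $\Delta_\Psi$ has at most $2s$ nonzero entries.

Call an entry large if its absolute value exceeds $t=2\delta\sqrt{2(k+1)}$. Select large entries greedily. After selecting $(i,j)$, discard every $(i',j')$ such that $(\Delta_\Psi)_{i'j}\ne0$ or $(\Delta_\Psi)_{ij'}\ne0$. This removes at most $8s^2$ nonzero entries.

If $k+1$ entries could be selected, they would form a diagonal submatrix with all singular values above $t$. That submatrix is within $t$ of a matrix of rank at most $k$, which is impossible. Hence all large entries lie in $\mathcal I\times\mathcal I$ for a set with $\#\mathcal I\le16ks^2$.

This block is within $2\delta\sqrt{\#\mathcal I}$ of $R_{\mathcal I\mathcal I}$. The entries outside it form a matrix of norm at most $2st$. Thus $\Delta_\Psi$ is within $Cs\delta$ of a symmetric matrix of rank at most $4r_0$.

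Condition on the first half of the data. The transformed design has covariance
$$I+\hat\Psi^{-1/2}(\Lambda\Lambda^\top-\Delta_\Psi)\hat\Psi^{-1/2}.$$
All its eigenvalues are at least $K^{-2}$. By Weyl's inequalities, for large $n$ all but at most $5r_0$ of them are within $n^{-\kappa/2}$ of one. The transformation preserves $\theta$, C1 and C2, and C3 holds with $\tau=\sqrt{8K}$.

Choose $P_0\in\mathcal P(\rho/(5A))$ with a root at each exceptional $t_j$, and a root of multiplicity $\lceil2/\kappa\rceil$ at one of the other values, if there are any. Lemma A1(a) gives $\|P_0(T)\|\le C/n$. Lemma 2.2 and (A.2) now finish the proof as in Theorem 3.1(i). ∎

### Proof of Theorem 4.2

By (2.3), for every polynomial $Q$,
$$M[Q](-\vartheta^\top,1)^\top=x^\top Q(T)g+\{Q(0)\Sigma_D+x^\top Q(T)x\}(\theta-\vartheta). \tag{A.9}$$
Choose $P_0\in\mathcal P(\rho/(5A))$ vanishing at the values $t_k$ of the exceptional eigenvalues in C0′. The first term on the right of (A.9) vanishes whenever $P_0$ divides $Q$. By (A.2), the criterion is $O_p(n^{-1/2})$ at $(\theta,P_0)$, and hence at $(\check\theta,\check P)$.

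Take $Q=(P_0\check P)^2$. This is a bounded linear combination of the polynomials $t^j\check P$, $0\le j\le3r$. The left side of (A.9) at $\check\theta$ is therefore $O_p(n^{-1/2})$. Since $Q\ge0$, the matrix in braces is at least $c\rho^{4r}I$, and the result follows. ∎

### Proof of Theorem 4.3

Standardize $U^*$. In a block, let $\pi_*$ be the projection onto its observed columns. Replace $\pi_*$ by zero unless $\mathbf U^{*\top}\mathbf U^*/m\succeq I/2$. This alters the calculation only on an event of probability $o(1)$.

Let $\zeta,\zeta'$ be unit-variance linear combinations of $(\bar Y,\bar Z,\bar U)$. Their sample partial covariance is
$$\hat C_{\zeta\zeta'}=\boldsymbol\zeta^\top(I-\pi_*)\boldsymbol\zeta'/m.$$
We have $|\boldsymbol\zeta^\top\pi_*\boldsymbol\zeta'|\le2|\mathbf U^{*\top}\boldsymbol\zeta|\,|\mathbf U^{*\top}\boldsymbol\zeta'|/m$. Since $E(U^*\zeta)=0$, the eighth moment condition gives $E|\mathbf U^{*\top}\boldsymbol\zeta|^4\le Cm^2$. Therefore
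$$E\{\hat C_{\zeta\zeta'}-\mathrm{Cov}(\zeta,\zeta')\}^2\le C/m. \tag{A.10}$$
We apply this to $\bar Y$ with the error variance bounded by a fixed constant, as it is everywhere in this paper and is understood to be in Theorem 4.3.

Set $T=\mathrm{diag}(\lambda_k/\tau)$, so that $\|T\|\le1$ and $\mathrm{tr}\,T^2\le n$. For $j\ge1$,
$$\hat M_j=\hat C^{(0)}_{Z\xi}\,T\,\hat C^{(1)}_{\xi\xi}\,T\cdots T\,\hat C^{(j)}_{\xi,(Z,Y)},$$
where superscripts denote independent blocks. For a fixed vector $v$, summing (A.10) over coordinates gives
$$E|T\hat C_{\xi\xi}v|^2\le2|v|^2+C|v|^2\,\mathrm{tr}\,T^2/m\le C|v|^2.$$
The same bound holds for the last factor.

Replace the sample covariances by their population values one at a time, starting from the left. Each difference is a bilinear form in one covariance error. Its left vector is deterministic and bounded, and its right vector is independent of that error and has bounded second moment. By (A.10), each difference is $O_p(m^{-1/2})$.

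This proves (A.2). The relevant values $t_k$ lie in $[\rho,1]$, so the proof of Theorem 3.1(i) applies. ∎

## References

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, **74**, 1133–1150.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics*, **235**, 1893–1916.

Bai, Z., Chen, J. and Yao, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.*, **52**, 423–437.

Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, **51**, 391–436.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, **50**, 615–639.

Celentano, M. and Montanari, A. (2024). Correlation adjusted debiased Lasso: debiasing the Lasso with inaccurate covariate model. *J. R. Statist. Soc.* B, **86**.

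Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, **143**, 1–40.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Statist. Soc.* B, **75**, 851–877.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.*, **43**, 5830–5847.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Statist. Soc.* B, **75**, 603–680.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guo, Z., Ćevid, D. and Bühlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. *Ann. Statist.*, **50**, 1320–1347.

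Helland, I. S. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.*, **17**, 97–114.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.*, **28**, 453–468.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Li, Y. and Sur, P. (2023). Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

Lin, L., Zhu, L. and Gai, Y. (2014). Inference for biased models: a quasi-instrumental variable approach. arXiv:1407.4184.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, **17**, 1617–1642.

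Shah, R. D. and Bühlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.*, **38**, 68–91.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *J. Mach. Learn. Res.*, **24**.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, **24**, 3683–3710.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.

Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. *Electron. J. Statist.*, **12**, 3312–3364.
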